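# On the Convergence of No-Regret Congestion Control in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selfish congestion control in a fluid network with arbitrary fixed routes. Routers drop traffic without regard to its source, their throughput does not decrease with load, and dropped traffic never reaches later routers. Each sender values her sending rate and pays for her losses. We show that if every valuation is at least as concave as the logarithm, and every sender has no regret with respect to the loss rates she observes, then play converges to the unique competitive equilibrium, in time-averaged squared distance. The bound does not depend on the topology. For tail-drop routers we also treat ordinary external regret. There convergence holds up to an error that vanishes with the senders' shares of the links, and in large replicas of a nondegenerate network play converges exactly to the Nash equilibrium.

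The logarithm is the exact threshold. For γ-fair valuations, all no-regret dynamics converge in all networks if and only if γ ≥ 1, and the equilibrium is always unique if and only if γ ≥ 1/2. Finally, we add finite FIFO buffers and arbitrary propagation delays to tail-drop networks. Convergence persists for no-regret procedures that change their rate rarely, and for gradient ascent on the logarithm of the rate, which may change it in every step.

## 1 Introduction

An equilibrium of a communication network matters mainly if the senders can reach it. Nobody can dictate the software that runs on the end hosts. We would therefore like convergence to follow from a weak and self-interested property of each sender, without a common protocol. Having *no regret* is such a property: in retrospect, the sender did about as well as with the best fixed rate.

Even-Dar, Mansour and Nadav [5] proved that in *socially concave* games the average play of any no-regret procedures converges to equilibrium. They then turned to congestion control, building on a model of Karp et al. [11]. The congestion games are not socially concave, and their result for these games is much narrower. It assumes one bottleneck, a common round-trip time and no queue, and all senders must use gradient ascent. They explain that a queue is a state, which fits neither repeated games nor regret. Their approach later guided the design of real protocols. The analysis of PCC Vivace [4] uses social concavity on a shared bottleneck, and its multipath successor is analyzed on parallel links [7]. This leaves the question of whether regret minimization controls congestion in a *network*.

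The difficulty is that losses thin the traffic. The classical theory of Kelly, Maulloo and Tan [12] lets every link see the sources' original rates, and obtains a concave potential. With thinning, a sender who congests one link relieves the links downstream of it, and their users have no such effect on her. The symmetry behind the potential is lost. When routes form cycles, even the loss rates are defined only by a fixed-point equation.

In this work we answer the question for arbitrary topologies. Call a valuation *proportionally concave* if it is increasing and concave as a function of the logarithm of the rate. This covers proportional fairness and all γ-fair valuations with γ ≥ 1 [14], including the value γ = 2 usually associated with TCP. Our main theorem says that with such valuations, the average squared distance of play from equilibrium is at most a constant times the total average regret. The constant does not depend on the routes, the capacities or the number of senders.

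In the main theorem a sender measures regret against the loss rates that she observed. The external regret of [5] also counts her own effect on those rates. For tail-drop routers we bound this effect in every network, and obtain convergence up to an error proportional to a sender's share of her links. If no link is loaded exactly to capacity, then in every sufficiently large replica of the network all no-external-regret dynamics converge to the unique Nash equilibrium.

The condition on the valuations is sharp. For every γ < 1 we construct a network in which no-regret senders oscillate forever and their average is not an equilibrium. For γ < 1/2 the equilibrium need not even be unique. The linear valuation of [5] and the valuation $x^{0.9}$ of [4] both lie in this range. (The utility in [4] also has a latency term, which we do not model.)

Finally we add FIFO queues and heterogeneous delays. For senders who change their rates rarely, regret in the network with queues, including policy regret [1], agrees with regret in the stateless game up to a sublinear term. For gradient ascent on the logarithm of the rate, we prove convergence with no restriction on how often the rates change.

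Our main tool is an entropy inequality: passing through the network cannot increase the relative entropy between two traffic profiles. The closest earlier idea is Bramson's entropy function for FIFO fluid networks with infinite buffers and no overload [3], which our Lemma 6.1 extends to overload and loss. Combining inequalities for senders and for links is in the spirit of the passivity analysis of Wen and Arcak [17]. Summing the regrets against one equilibrium is a standard way to rule out other limits of play [9, 16].

Networks with thinning were studied by Bonald, Feuillet and Proutière [2] for unresponsive sources. Godfrey et al. [8] obtain convergence on general topologies under fair and priority queueing. Work on learning in queueing systems [6, 15] concerns a different question, the stability of queues that compete for servers.

Throughout, traffic is a fluid and each sender has one route. Section 3 contains the proof of the main theorem. The proofs for Sections 4–6 are in the appendix.

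## 2 Model

A *network* has a set $N=\{1,\dots,n\}$ of senders and a finite set $E$ of links. Sender $i$ has a route $P_i$, which is any nonempty sequence of distinct links. Routes may cross in any order, and every link lies on some route.

When traffic arrives at link $e$ at total rate $S>0$, the link forwards $g_e(S)$ and drops the same fraction of every flow. We assume that $g_e$ is continuous and nondecreasing, that $0<g_e(S)\le S$, and that $g_e(S)/S$ is nonincreasing. *Tail drop* with capacity $c_e$ is $g_e(S)=\min(S,c_e)$. Random early discard is covered as long as more load never yields less throughput; an example is $g_e(S)=S/(1+\beta S)$.

A *steady state* for a positive rate vector $x$ is a vector of forwarding fractions $\theta_e$ such that
$$\theta_e=\frac{g_e(S_e)}{S_e},\qquad S_e=\sum_{i:\,e\in P_i}x_i\prod_{f\text{ before }e\text{ in }P_i}\theta_f .$$
One exists by Brouwer's theorem, applied to $\prod_e[g_e(\bar S)/\bar S,1]$ with $\bar S=\sum_i x_i$. Sender $i$ has *delivery fraction* $\tau_i(x)=\prod_{e\in P_i}\theta_e$, *loss rate* $\ell_i(x)=1-\tau_i(x)$ and *goodput* $b_i(x)=x_i\tau_i(x)$. We will see that these do not depend on the choice of steady state.

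Each sender chooses a rate in $X=[\underline x,\bar x]$, where $\underline x>0$. As in [4, 13], her utility is the value of her rate minus her losses,
$$u_i(x)=\varphi_i(x_i)-x_i\ell_i(x).$$
A sender-specific penalty per lost packet can be absorbed into $\varphi_i$. A linear $\varphi_i$ gives the utility of [5].

**Definition 2.1.** *A valuation $\varphi$ is* proportionally concave *if it is twice continuously differentiable, $\varphi'>0$, and $x\varphi'(x)$ is nonincreasing. It is* γ-fair *if $\varphi'(x)=vx^{-\gamma}$ for some $v>0$, where $\gamma\ge0$.*

A proportionally concave valuation is concave in $\log x$, so
$$\varphi(x)-\varphi(y)\le y\varphi'(y)\log(x/y).\tag{2.1}$$
It also satisfies $\varphi''(x)\le-\varphi'(x)/x\le-\varphi'(\bar x)/\bar x$ on $X$. For such valuations we set
$$\mu=\min_i\frac{\varphi_i'(\bar x)}{\bar x},\qquad K=\frac4\mu+\frac{8}{\mu^2\underline x}.$$

**Definition 2.2.** *A profile $x^*\in X^n$ is a* competitive equilibrium *if each $x_i^*$ maximizes $\varphi_i(y)-y\,\ell_i(x^*)$ over $y\in X$.*

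**Regret.** In round $t$ the senders play $x^t$, and sender $i$ observes $\ell_i^t=\ell_i(x^t)$. Her *observed regret* and her *external regret* are
$$\mathcal R_i(T)=\max_{y\in X}\sum_{t=1}^T\big(\varphi_i(y)-y\ell_i^t-u_i(x^t)\big),\qquad
\mathcal R_i^{\rm ext}(T)=\max_{y\in X}\sum_{t=1}^T\big(u_i(y,x^t_{-i})-u_i(x^t)\big).$$
Minimizing observed regret is an online concave program that needs only the sender's own loss rate. Gradient ascent guarantees $\mathcal R_i(T)=O(\sqrt T)$ [18], and $O(\log T)$ for strongly concave valuations [10].

**Relative entropy.** For a nonnegative vector $a$ and a positive vector $a'$ let
$$D(a\|a')=\sum_k\Big(a_k\log\frac{a_k}{a'_k}-a_k+a'_k\Big).$$
For scalars, $D(a\|a')$ lies between $(a-a')^2/(2\max(a,a'))$ and $(a-a')^2/(2\min(a,a'))$. If $a=S\pi$ and $a'=S'\pi'$ for probability vectors $\pi,\pi'$, then
$$D(a\|a')=S\,D(\pi\|\pi')+D(S\|S').\tag{2.2}$$
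We write $h(s)=e^s-1-s$, so that $D(S\|S')=S\,h(\log(S'/S))$.

## 3 Main Result

**Theorem 3.1 (Main Theorem).** *In any network with proportionally concave valuations there is a unique competitive equilibrium $x^*$. For every sequence of play and every $T$,*

*(i) the loss rates satisfy*
$$\frac1T\sum_{t=1}^T\sum_{i\in N}\big(\ell_i^t-\ell_i(x^*)\big)^2\le\frac{2}{\underline x}\sum_{i\in N}\frac{\mathcal R_i(T)}{T};$$

*(ii) the sending rates satisfy*
$$\frac1T\sum_{t=1}^T\|x^t-x^*\|^2\le K\sum_{i\in N}\frac{\mathcal R_i(T)}{T}.$$

*Proof.* The proof has six steps.

**Step I: one link.** Let $a=S\pi$ and $a'=S'\pi'$ be two positive arrival vectors at a link with policy $g$. The departures are $g(S)\pi$ and $g(S')\pi'$. Since $g$ is nondecreasing and $g(S)/S$ is nonincreasing, the ratio $g(S')/g(S)$ lies between $1$ and $S'/S$. The function $h$ grows as its argument moves away from $0$, and $g(S)\le S$. Hence $D(g(S)\|g(S'))\le D(S\|S')$, and by (2.2),
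$$D\big(g(S)\pi\,\|\,g(S')\pi'\big)\le D(a\|a').$$

**Step II: the network.** Take steady states for two rate vectors $y$ and $x$, and sum the inequality of Step I over all links. The rate of a flow between two consecutive links of its route occurs once as a departure and once as an arrival, so these terms cancel. What remains is
$$D\big(b(y)\,\|\,b(x)\big)\le D(y\|x).\tag{3.1}$$
Taking $y=x$ shows that the goodput does not depend on the steady state, and (3.1) then shows that it is continuous. The maximizer in Definition 2.2 is unique and continuous in the loss rate. So a competitive equilibrium $x^*$ exists by Brouwer's theorem. Write $b^*,\ell^*,\tau^*$ for the corresponding quantities.

**Step III: an identity for the regret.** Fix $x\in X^n$. The one-round regret of sender $i$ against $x_i^*$ is
$$r_i(x)=\varphi_i(x_i^*)-\varphi_i(x_i)+(x_i-x_i^*)\,\ell_i(x).$$
Define
$$A_i=x_i^*\ell_i^*\log\frac{x_i}{x_i^*}-\varphi_i(x_i)+\varphi_i(x_i^*).$$
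Then
$$r_i(x)=\Big[D(x_i^*\|x_i)-D\big(b_i^*\|b_i(x)\big)\Big]+x_i^*D\big(\tau_i^*\|\tau_i(x)\big)+A_i.\tag{3.2}$$
Indeed, the logarithmic terms on the right add up to $(-x_i^*+b_i^*+x_i^*\ell_i^*)\log(x_i/x_i^*)=0$. The remaining terms, apart from the valuations, add up to $x_i-x_i^*-b_i(x)+x_i^*\tau_i(x)=(x_i-x_i^*)\ell_i(x)$.

**Step IV: loss rates.** The optimality of $x_i^*$ gives $(\varphi_i'(x_i^*)-\ell_i^*)(x_i-x_i^*)\le0$. Since $\log(x_i/x_i^*)$ has the sign of $x_i-x_i^*$, inequality (2.1) yields $A_i\ge0$. By (3.1), the brackets in (3.2) have a nonnegative sum. Delivery fractions are at most $1$, and therefore
$$\sum_i r_i(x)\ge\frac{\underline x}{2}\sum_i\big(\ell_i(x)-\ell_i^*\big)^2.\tag{3.3}$$

**Step V: sending rates.** Let $d_i=x_i-x_i^*$. The function $\varphi_i(y)-y\ell_i^*$ is $\mu$-strongly concave and is maximized at $x_i^*$. Thus
$$r_i(x)\ge\frac\mu2d_i^2+d_i\big(\ell_i(x)-\ell_i^*\big)\ge\frac\mu4d_i^2-\frac1\mu\big(\ell_i(x)-\ell_i^*\big)^2.$$
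Summing over $i$ and using (3.3),
$$\|x-x^*\|^2\le K\sum_i r_i(x).\tag{3.4}$$

**Step VI: summing over time.** By definition $\sum_t r_i(x^t)\le\mathcal R_i(T)$, so (3.3) gives (i) and (3.4) gives (ii). At any competitive equilibrium $x$ every $r_i(x)$ is at most $0$, so (3.4) also gives uniqueness. ∎

Several consequences are immediate. If all observed regrets are $o(T)$, then play is close to $x^*$ in all but a vanishing fraction of the rounds. In particular the average rates and the average utilities converge to their equilibrium values. With the procedure of [10], the average squared distance per sender is $O(\log T/T)$, in every network.

**Remark:** With tail drop the equilibrium is also efficient, up to its losses. Let $y\in X^n$ satisfy $\sum_{i:e\in P_i}y_i\le c_e$ for all $e$. A link that drops traffic has $S_e>c_e$, so at $x^*$,
$$\sum_i y_i\ell_i^*\le\sum_e(1-\theta_e)c_e\le\sum_e(1-\theta_e)S_e=\sum_i x_i^*\ell_i^*.$$
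Summing the equilibrium conditions gives $\sum_i\varphi_i(x_i^*)\ge\sum_i\varphi_i(y_i)$. The goodputs $(1-\ell_i^*)x_i^*$ themselves respect all the capacities.

## 4 External Regret and Nash Equilibrium

In this section all links use tail drop. Let $\sigma_i=\sum_{e\in P_i}1/c_e$, so that $\bar x\sigma_i$ measures the share of her route that sender $i$ can occupy. A change in her rate may travel around cycles of the network and return to her own links. Nevertheless its effect on her is bounded by her share.

**Lemma 4.1.** *If $x$ and $x'$ differ only in coordinate $i$, then $|\ell_i(x)-\ell_i(x')|\le2\sigma_i|x_i-x_i'|$.*

**Theorem 4.2.** *Consider a tail-drop network with proportionally concave valuations. No sender $i$ can gain more than $2\bar x^2\sigma_i^2/\mu$ by deviating from $x^*$, and every sequence of play satisfies*
$$\frac1T\sum_{t=1}^T\|x^t-x^*\|^2\le2K\sum_i\frac{\mathcal R^{\rm ext}_i(T)}{T}+4K^2\bar x^2\sum_i\sigma_i^2.$$

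In large networks the last term can be removed, if we measure the distance from the Nash equilibrium. The *$M$-fold replica* of a network has $M$ copies of each sender, and its capacities are multiplied by $M$. A network is *nondegenerate* if no link has $S_e=c_e$ at $x^*$.

**Theorem 4.3.** *Fix a nondegenerate tail-drop network with proportionally concave valuations. For all sufficiently large $M$, its $M$-fold replica has a unique pure Nash equilibrium $y$, and every sequence of play satisfies*
$$\frac1T\sum_{t=1}^T\|x^t-y\|^2\le2K\sum_j\frac{\mathcal R^{\rm ext}_j(T)}{T},$$
*where $j$ ranges over all the senders of the replica.*

## 5 The Threshold

The γ-fair valuations are proportionally concave exactly when γ ≥ 1. We show that Theorem 3.1 fails for every smaller γ.

**Theorem 5.1.** *For every $\gamma\in[0,1)$ there is a tail-drop network with identical γ-fair valuations, and there are procedures with no observed regret, under which play alternates forever between two profiles whose average is not a competitive equilibrium. In all sufficiently large replicas of this network, the same holds with external regret and Nash equilibrium.*

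**Theorem 5.2.** *If $\gamma\ge1/2$, every network with γ-fair valuations has a unique competitive equilibrium. For every $\gamma\in[0,1/2)$, some tail-drop network with γ-fair valuations has more than one.*

Both counterexamples use a network in which (3.1) is almost tight. Two groups of flows cross a long chain of links in opposite directions, as in a counter-current heat exchanger. On the first leg of its route, a flow hands its fluctuation to the other group. It then suffers nearly all of its losses, at a constant rate. On the second leg it receives an amplified fluctuation back. As a result, each sender's loss rate is low exactly when her sending rate is high. The routes are long and the oscillation is small, so these are statements about exact convergence.

## 6 Queues and Delays

We now give each tail-drop link a FIFO buffer of finite size $B_e\ge0$. Time is divided into slots. Suppose that a link has backlog $q$ and receives a total of $S$ in some slot.

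1. It accepts $A=\min(S,B_e+c_e-q)$, taking the same fraction of every flow.
2. The accepted traffic joins the tail of the queue as one homogeneous batch.
3. The first $O=\min(c_e,q+A)$ units of the queue depart.

Every passage of a flow takes a fixed positive number of slots: from the sender to the first link, between consecutive links, and from the last link back to the sender as an acknowledgment. These delays are otherwise arbitrary. The network starts empty.

In slot $t$ sender $i$ sends $x_i^t\in X$ and receives acknowledgments for $b_i^t$ units. Her payoff is $\varphi_i(x_i^t)-(x_i^t-b_i^t)$. We continue to write $b(x)$ and $x^*$ for the goodput and the equilibrium of the stateless model.

The entropy inequality survives the queues, with its arguments in the opposite order.

**Lemma 6.1.** *There is a constant $H$, depending only on the network (with its buffers and delays) and on $X$, such that for every sequence of rates, every interval $I$ of slots and every $y\in X^n$,*
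$$\sum_{t\in I}D\big(b^t\,\|\,b(y)\big)\le H+\sum_{t\in I}D(x^t\|y).$$

In particular, under constant sending rates $y$ the goodput converges to $b(y)$, in every topology.

### 6.1 Procedures that change their rate rarely

Define observed regret as before, with $\ell_i^t=1-b_i^t/x_i^t$. The *policy regret* of sender $i$ compares her total payoff with the best she could get by rerunning the whole network at a constant rate, while the other senders send the same sequences. It therefore includes her effect on all the queues.

**Theorem 6.2.** *Suppose that the profile $x^t$ changes at most $W$ times in the first $T$ slots. Then each sender's observed regret and policy regret are within $O(\sqrt{(W+1)T})$ of, respectively, her observed regret and her external regret for the same sequence in the stateless model. Consequently, the bounds of Theorems 3.1, 4.2 and 4.3 hold under their respective assumptions, with an additional term $O(\sqrt{(W+1)/T})$ and with policy regret in place of external regret. The hidden constants depend on the network, the valuations and $X$.*

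The senders need not be synchronized. A procedure with no observed regret and $o(T)$ changes is obtained by holding each rate of gradient ascent for a slowly growing number of slots, as in [1].

### 6.2 Gradient procedures

Let $\omega_i^t=x_i^t\varphi_i'(x_i^t)-x_i^t+b_i^t$. This is the derivative of $\varphi_i(x)-x\ell_i^t$ with respect to $\log x$ at $x_i^t$, and the sender can compute it from her acknowledgments. Her *gradient regret* is
$$\mathcal G_i(T)=\max_{y\in X}\sum_{t=1}^T\omega_i^t\,(\log y-\log x_i^t).$$
The signals $\omega_i^t$ are bounded. Hence projected gradient ascent on $\log x_i$ with step $1/\sqrt t$ guarantees $\mathcal G_i(T)=O(\sqrt T)$ [18].

**Theorem 6.3.** *Consider a tail-drop network with finite FIFO buffers, arbitrary delays and proportionally concave valuations. Every sequence of play satisfies*
$$\sum_{t=1}^T\sum_i\Big(\frac\mu2(x_i^t-x_i^*)^2+D\big(b_i^t\,\|\,\tau_i^*x_i^t\big)\Big)\le H+\sum_i\mathcal G_i(T).$$

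Thus, whenever all gradient regrets are $o(T)$, both the rates and the goodputs converge to their equilibrium values in time-averaged squared distance. Buffers and delays contribute only the additive constant $H$, besides their effect on the size of the signals.

## A Proofs from Section 4

Write $p_e=-\log\theta_e$. For any $p\ge0$, let $O_e(x,p)$ be the total rate leaving $e$ when each link $f$ forwards the fraction $e^{-p_f}$. Then $p$ is a tail-drop steady state for $x$ exactly when $O_e(x,p)\le c_e$ for all $e$, with equality if $p_e>0$.

**Lemma A.1.** *For all $p,p'\ge0$, with $\Delta=p-p'$,*
$$\sum_e\big(O_e(x,p')-O_e(x,p)\big)\Delta_e\ge\sum_eO_e(x,p)\,h(\Delta_e).\tag{A.1}$$

*Proof.* Consider one flow and number its links along its route. Let $\rho_k$ and $\rho_k'$ be its rates after link $k$ under $p$ and $p'$. Put $U_k=\Delta_1+\dots+\Delta_k$, so that $\rho_k=\rho'_ke^{-U_k}$. Then
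$$(\rho_k'-\rho_k)\Delta_k-\rho_kh(\Delta_k)=\rho_k'\big(h(-U_k)-h(-U_{k-1})\big).$$
The rates $\rho_k'$ are nonincreasing, $h\ge0$, and $h(-U_0)=0$. Summation by parts therefore shows that the right side has a nonnegative sum over $k$. Now sum over the flows. ∎

*Proof of Lemma 4.1.* Let $p,p'$ be steady states for $x,x'$, and let $\Delta=p-p'$. We claim that for every link
$$\big(O_e(x,p)-O_e(x',p')\big)\Delta_e\ge\big(c_e-O_e(x,p)\big)h(\Delta_e).$$
If $\Delta_e>0$, then $O_e(x,p)=c_e$, so the right side is zero and the left side is nonnegative. If $\Delta_e<0$, then $O_e(x',p')=c_e$ and $h(\Delta_e)\le|\Delta_e|$. This proves the claim. Adding these inequalities to (A.1) gives
$$\sum_ec_eh(\Delta_e)\le\sum_e\big(O_e(x,p')-O_e(x',p')\big)\Delta_e\le|x_i-x_i'|\sum_{e\in P_i}|\Delta_e|.$$
Exchanging $x$ and $x'$ gives the same bound for $\sum_e c_eh(-\Delta_e)$. Since $h(s)+h(-s)\ge s^2$,
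$$\sum_ec_e\Delta_e^2\le2|x_i-x_i'|\sum_{e\in P_i}|\Delta_e|.\tag{A.2}$$
By Cauchy–Schwarz, $(\sum_{e\in P_i}|\Delta_e|)^2\le\sigma_i\sum_ec_e\Delta_e^2$. Hence $\sum_{e\in P_i}|\Delta_e|\le2\sigma_i|x_i-x_i'|$. The left side of this inequality bounds $|\ell_i(x)-\ell_i(x')|$. ∎

**Lemma A.2.** *The tail-drop steady state is unique. It is a smooth function of $x$ near any point at which no link has $S_e=c_e$.*

*Proof.* Uniqueness is (A.2) with $x=x'$. Let $E^+$ be the set of links with $p_e>0$. Apply (A.1) with $p'=p-t\Delta$, for $\Delta$ supported on $E^+$, and let $t\to0$. This gives
$$-\Delta^{\top}\frac{\partial O}{\partial p}\Delta\ge\frac12\sum_eO_e\Delta_e^2.\tag{A.3}$$
So the implicit function theorem applies to the equations $O_e(x,p)=c_e$ for $e\in E^+$, with $p_e=0$ elsewhere. The other links are strictly below capacity and stay so nearby. ∎

*Proof of Theorem 4.2.* By strong concavity and Lemma 4.1, a deviation from $x_i^*$ by $d$ gains at most $-\frac\mu2d^2+2\bar x\sigma_i|d|\le2\bar x^2\sigma_i^2/\mu$.

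Next fix $x\in X^n$, and let $e_i(x)=u_i(x_i^*,x_{-i})-u_i(x)$. Lemma 4.1 gives $r_i(x)\le e_i(x)+2\bar x\sigma_i|x_i-x_i^*|$. By (3.4),
$$\|x-x^*\|^2\le K\sum_ie_i(x)+\frac12\|x-x^*\|^2+2K^2\bar x^2\sum_i\sigma_i^2.$$
Rearrange and sum over time. ∎

For Theorem 4.3 we need a version of (3.4) that allows a small extra price.

**Lemma A.3.** *Let the valuations be proportionally concave and let $|s_i|\le\eta$. Suppose that each $y_i$ maximizes $\varphi_i(w)-w(\ell_i(y)+s_i)$ over $w\in X$. For $x\in X^n$ put $\tilde r_i=\varphi_i(y_i)-\varphi_i(x_i)+(x_i-y_i)(\ell_i(x)+s_i)$. Then*
$$\Big(1-\frac{4\eta}{\mu^2\underline x^2}\Big)\|x-y\|^2\le K\sum_i\tilde r_i.$$

*Proof.* Identity (3.2) holds with $y$ in place of $x^*$, with $\tilde r_i$ on the left, and with $s_i(x_i-y_i)$ added to $A_i$. By (2.1) and optimality, $\varphi_i(x_i)-\varphi_i(y_i)\le y_i(\ell_i(y)+s_i)\log(x_i/y_i)$. So the new $A_i$ is at least $s_iD(y_i\|x_i)\ge-\eta(x_i-y_i)^2/(2\underline x)$. Thus (3.3) holds with $\eta\|x-y\|^2/(2\underline x)$ subtracted from its right side. The first display of Step V holds for $\tilde r_i$ unchanged, and combining the two gives the claim. ∎

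*Proof of Theorem 4.3.* Let $\ell$ be the loss map of the original network. In the replica, copy $k$ of sender $i$ has loss rate $\ell_i(z)$, where $z_i=\frac1M\sum_kx_{i,k}$. By Lemma A.2, $\ell$ is smooth on a closed ball around $x^*$. Constants in $O(\cdot)$ do not depend on $M$.

**Step I: a candidate.** Choose continuous functions $\chi_i$ on $X^n$ that equal $z_i\partial_i\ell_i(z)$ on the ball. By Brouwer's theorem there is a $y\in X^n$ such that each $y_i$ maximizes $\varphi_i(w)-w(\ell_i(y)+s_i)$, where $s_i=\chi_i(y)/M$. Then $r_i(y)\le s_i(x_i^*-y_i)$, and (3.4) gives $\|y-x^*\|=O(1/M)$. For large $M$, therefore, $y$ lies within half the radius of the ball, and $s_i=y_i\partial_i\ell_i(y)/M$. We also write $y$ for the profile of the replica in which every copy of $i$ plays $y_i$.

**Step II: the gain from deviating to $y$.** Fix a profile $x$ of the replica and a sender $j=(i,k)$. Let $d_j=x_j-y_i$, and let $\mathbf e_i$ be the $i$th unit vector. Then
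$$u_j(y_i,x_{-j})-u_j(x)=\tilde r_j+y_i\Big[\ell_i(z)-\ell_i\big(z-\tfrac{d_j}{M}\mathbf e_i\big)-\tfrac{d_j}{M}\,\partial_i\ell_i(y)\Big].$$
The bracket is $O\big((\|z-y\|+|d_j|/M)\,|d_j|/M\big)$. When $\|z-y\|+|d_j|/M$ is less than half the radius, this follows from smoothness. Otherwise it follows from Lemma 4.1, which bounds the bracket by $4\sigma_i|d_j|/M$. Since $\|z-y\|^2\le\frac1M\sum_jd_j^2$, Cauchy–Schwarz shows that the absolute values of the brackets sum to $O(\frac1M\sum_jd_j^2)$.

**Step III: conclusion.** Apply Lemma A.3 to the replica, with $\eta=O(1/M)$ and the same $K$. For large $M$ and all $x$,
$$\sum_j\big(u_j(y_j,x_{-j})-u_j(x)\big)\ge\frac1{2K}\|x-y\|^2.$$
If $x$ is a unilateral deviation from $y$, only the deviator's term on the left is nonzero. So $y$ is a Nash equilibrium. If $x$ is a Nash equilibrium, the left side is at most $0$, so $x=y$. Summing the inequality over time gives the stated bound. ∎

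## B Proofs from Section 5

### B.1 The network

Let $X=[1/2,2]$. Fix positive integers $m$ and $L$, and put $\kappa=(m+1)/m$ and $\tau=\kappa^{-2}$. The senders are the pairs $(a,s)$ with a sign $a\in\{+,-\}$ and $s\in\mathbb Z_{m+1}$. Each sender has a private link. There are also shared links $(a,j,s)$ for $j=1,\dots,L$. The route of $(a,s)$ has three parts:

1. For $j=1,\dots,L$ in turn, the $m$ links $(a,j,s+1),\dots,(a,j,s+m)$.
2. Her private link.
3. For $j=L,\dots,1$ in turn, the $m+1$ links $(-a,j,s+1),\dots,(-a,j,s+m+1)$.

Thus link $(a,j,s)$ carries $m$ flows of sign $a$, one in each position of stage $j$ of their first leg. It also carries $m+1$ flows of sign $-a$, one in each position of stage $j$ of their second leg.

Put $p_e=-\log\tau$ on the private links and $p_e=p_0>0$ on the shared links. Define $c_e=O_e(\mathbf 1,p)$. Then $p$ is the steady state at $x=\mathbf 1$, and by Lemma A.2 the steady state is smooth nearby.

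We consider profiles in which all senders of sign $a$ use one rate $x_a$. By symmetry they also have one delivery fraction $\tau_a(x_+,x_-)$.

**Lemma B.1.** *Fix $m$. By taking $L$ large and then $p_0$ small, the values at $(1,1)$ of*
$$\tau_a,\qquad\frac{\partial\log\tau_a}{\partial x_a},\qquad\frac{\partial\log\tau_a}{\partial x_{-a}}$$
*can be made arbitrarily close to $\tau$, $-1$ and $-\kappa$, respectively.*

*Proof.* Perturb $\log x_a$ by $\xi_a$. To first order, the steady-state equations say that at every link the perturbations of the logarithms of the departing rates, weighted by those rates, sum to zero. By (A.3) this linear system in the perturbations of $p$ is nonsingular, also in the limit $p_0=0$. Its solution is therefore continuous at $p_0=0$, and we solve it there.

In the limit, rates are $1$ on the first leg and $\tau$ on the second. The equation of a private link says that its flow leaves with perturbation zero. This determines the perturbation of $p_e$ on that link.

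Try the perturbation $\delta\xi_a$ of $p_e$ on all shared links of sign $a$. At a link of sign $a$ in stage $j$, the departing flows have the following perturbations:

- $\xi_a\big(1-((j-1)m+k)\delta\big)$ for the first-leg flow in position $k$;
- $-\xi_a\big((L-j)(m+1)+k\big)\delta$ for the second-leg flow in position $k$.

The equation of the link holds if
$$m=\delta\Big[(j-1)m^2+\frac{m(m+1)}2+\tau(L-j)(m+1)^2+\tau\frac{(m+1)(m+2)}2\Big].$$
Since $\tau(m+1)^2=m^2$, the bracket does not depend on $j$. So one $\delta$ solves all the equations, and $Lm\delta\to1$ as $L\to\infty$.

The logarithm of the goodput of sign $a$ is perturbed by $-L(m+1)\delta\,\xi_{-a}$, which tends to $-\kappa\xi_{-a}$. Subtracting $\xi_a$ gives the perturbation of $\log\tau_a$. ∎

### B.2 The two thresholds

*Proof of Theorem 5.1.* Choose $m$ so that $\gamma<2/(\kappa+1)$. Equivalently,
$$\tau(\kappa-1)-\tfrac\gamma2(1-\tau)>0.\tag{B.1}$$
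Let play alternate between $(1+\epsilon,1-\epsilon)$ and $(1-\epsilon,1+\epsilon)$. All senders have the same average loss rate $\bar\ell$. Give them the valuation with $\varphi'(x)=vx^{-\gamma}$ and $v=\bar\ell$. Then $1$ is a best fixed rate in hindsight over each pair of rounds.

A sender's average payoff exceeds that of the fixed rate $1$ by
$$\frac{\varphi(1+\epsilon)+\varphi(1-\epsilon)}2-\varphi(1)+\frac\epsilon2\Big(\tau_+(1+\epsilon,1-\epsilon)-\tau_+(1-\epsilon,1+\epsilon)\Big).$$
By Lemma B.1, this quantity divided by $\epsilon^2$ is arbitrarily close to the left side of (B.1), if we take $L$ large, then $p_0$ small, and then $\epsilon$ small. So every sender has strictly negative regret over each pair of rounds.

This strict inequality survives a small change of $v$. We may therefore assume that $v\ne\ell_i(\mathbf 1)$. Then the average profile $\mathbf 1$, which is interior, is not a competitive equilibrium.

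The regret along the alternating sequence is bounded by a constant. Let each sender follow the sequence as long as her regret is at most that constant, and otherwise switch permanently to a no-regret procedure. This standard device gives procedures that have no regret against any opponents and that generate the sequence when used together.

In the $M$-fold replica let all copies follow the same sequence. The loss rates are unchanged, and by Lemma 4.1 a unilateral deviation changes the deviator's loss rate by $O(1/M)$. So for large $M$ the external regret is also negative over each pair of rounds, and $\mathbf 1$ is not a Nash equilibrium. ∎

*Proof of Theorem 5.2.* Let $\gamma\ge1/2$. Existence follows as in Step II of Theorem 3.1. For vectors $a=S\pi$ and $a'=S'\pi'$, with square roots taken coordinatewise,
$$\|\sqrt a-\sqrt{a'}\|^2=S\big(\sqrt{S'/S}-1\big)^2+\sqrt{SS'}\,\|\sqrt\pi-\sqrt{\pi'}\|^2.$$
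As in Step I of that proof, neither term increases at a link. As in Step II, it follows that
$$\|\sqrt{b(x)}-\sqrt{b(x')}\|\le\|\sqrt x-\sqrt{x'}\|.\tag{B.2}$$

Suppose that $x\neq x'$ are equilibria. Consider a sender with $x_i\ne x_i'$, say $x_i>x_i'$. Optimality gives $\varphi_i'(x_i)\ge\ell_i(x)$ and $\varphi_i'(x_i')\le\ell_i(x')<1$. With $\beta(w)=w(1-\varphi_i'(w))$, this means $b_i(x)\ge\beta(x_i)$ and $b_i(x')\le\beta(x_i')$. On $[x_i',x_i]$ we have $0<\varphi_i'<1$, and so
$$\frac{d\sqrt\beta}{d\sqrt w}=\frac{1-(1-\gamma)\varphi_i'}{\sqrt{1-\varphi_i'}}\ge\frac{1-\varphi_i'/2}{\sqrt{1-\varphi_i'}}>1.$$
Hence $\sqrt{b_i(x)}-\sqrt{b_i(x')}>\sqrt{x_i}-\sqrt{x_i'}$. This applies to every coordinate in which the equilibria differ, which contradicts (B.2).

Now let $\gamma<1/2$, and choose $m$ so that $\gamma<1/(\kappa+1)$. In the network of Section B.1 take $v=\ell_i(\mathbf 1)$, and define $V_a(x_+,x_-)=\varphi'(x_a)-1+\tau_a(x_+,x_-)$. Let $\Pi$ be the projection onto $X^2$. Every fixed point of $x\mapsto\Pi(x+V(x))$ is a competitive equilibrium, and $(1,1)$ is one of them. By Lemma B.1, the eigenvalues of $DV(1,1)$ can be made arbitrarily close to
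$$-\gamma(1-\tau)-\tau(1+\kappa)<0\qquad\text{and}\qquad-\gamma(1-\tau)+\tau(\kappa-1)>0.$$
So this fixed point has index $-1$. A continuous map of the square into itself has total index $+1$, so there is another fixed point. ∎

## C Proofs from Section 6

*Proof of Lemma 6.1.* Use the steady state for $y$ as a reference. At a given link with capacity $c$, let $S^*\pi^*$ be the reference arrival vector and let $O^*=\min(S^*,c)$. Put $\nu=\max(0,\log(c/S^*))$. Suppose that the queue holds batches of masses $m_j$ and compositions $\pi_j$, with total mass $q$. Define
$$\Phi=\sum_jm_jD(\pi_j\|\pi^*)+\nu q.$$

**Step I: one link.** Suppose that in one slot $S\pi$ arrives, $O\pi^{\rm out}$ departs, and $\Phi$ becomes $\Phi^+$. We claim that
$$D(O\pi^{\rm out}\|O^*\pi^*)+\Phi^+-\Phi\le D(S\pi\|S^*\pi^*).\tag{C.1}$$
Split both divergences by (2.2), and consider the compositions first. The new batch adds $A\,D(\pi\|\pi^*)\le S\,D(\pi\|\pi^*)$ to the sum in $\Phi$. By convexity of $D$, the departing traffic removes at least $O\,D(\pi^{\rm out}\|\pi^*)$ from it. It remains to prove
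$$D(O\|O^*)+\nu(A-O)\le D(S\|S^*).$$
Note that if $O<c$, then nothing is dropped and $A=S\le O$. There are four cases.

- $S^*\le c$ and $O=c$. The convex function $D(\cdot\|S^*)$ has slope $\nu$ at $c$. So $D(S\|S^*)\ge D(c\|S^*)+\nu(S-c)$, and $S\ge A$.
- $S^*\le c$ and $O<c$. The same function has slope at most $\nu$ on $[S,O]$. So $D(O\|S^*)\le D(S\|S^*)+\nu(O-S)$.
- $S^*>c$ and $O=c$. The left side is zero.
- $S^*>c$ and $O<c$. Here $\nu=0$ and $S\le O<c<S^*$, so $D(O\|c)\le D(S\|c)\le D(S\|S^*)$.

This proves (C.1).

**Step II: the network.** For each passage of a flow, consider the amounts in transit, one for each slot of its delay. Assign to the passage the sum of their divergences from the flow's reference rate on it. In one slot, this sum changes by the divergence of the entering amount minus that of the leaving amount.

Let $\Psi$ be the total of these sums and of the quantities $\Phi$ of all links. Add (C.1) over the links. All internal terms cancel, and we get
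$$D(b^t\|b(y))+\Psi^{t+1}-\Psi^t\le D(x^t\|y).$$

**Step III: boundedness.** In the reference state $\theta_e\ge\min(1,c_e/(n\bar x))$. Hence all reference rates are bounded above and away from zero, uniformly in $y\in X^n$. Backlogs are at most $B_e$, and each amount in transit is at most $\max(\bar x,\max_ec_e)$. So $0\le\Psi\le H$ for a constant $H$ that does not depend on $y$ or on the state. Summing over $t\in I$ finishes the proof. ∎

*Proof of Theorem 6.2.* On an interval where the profile equals $y$, Lemma 6.1 gives $\sum_tD(b^t\|b(y))\le H$. There are at most $W+1$ such intervals, and goodputs are bounded. Hence $\sum_{t\le T}\|b^t-b(x^t)\|^2=O(W+1)$. By Cauchy–Schwarz,
$$\sum_{t\le T}|b_i^t-b_i(x^t)|=O\big(\sqrt{(W+1)T}\big).$$
Since $x_i^t\ge\underline x$, the same bound holds for the loss rates, and so for the difference between the observed regrets.

A rerun in which sender $i$ uses a constant rate also has at most $W$ changes. Its total payoff is therefore within the same bound of the stateless payoff, uniformly in that rate. This compares policy regret with external regret. The last assertion follows by applying the stateless theorems to the sequence $x^t$. For Theorem 3.1(i) we also use the bound above on the squared errors, together with the boundedness of the loss rates. ∎

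*Proof of Theorem 6.3.* Fix $i$ and $t$, drop these indices, and let $\lambda=\log(x/x^*)$. Since $b^*=\tau^*x^*$, expanding the definitions gives
$$D(x\|x^*)-D(b\|b^*)=(x-b)\lambda-(x-x^*)\ell^*-D(b\|\tau^*x).$$
Therefore
$$-\omega\lambda=\big[D(x\|x^*)-D(b\|b^*)\big]+D(b\|\tau^*x)+\big[(x-x^*)\ell^*-x\varphi'(x)\lambda\big].$$
By (2.1), $x\varphi'(x)\lambda\le\varphi(x)-\varphi(x^*)$. The last bracket is thus at least $\varphi(x^*)-\varphi(x)+(x-x^*)\ell^*$, which is at least $\frac\mu2(x-x^*)^2$ by the optimality of $x^*$.

Now sum over $i$ and $t$. The left side is at most $\sum_i\mathcal G_i(T)$. By Lemma 6.1 with $y=x^*$, the first brackets sum to at least $-H$. This is the claimed inequality. ∎
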